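# Neural (Tangent Kernel) Blow-Up

Claude

*Autonomous unpublished manuscript*

## Abstract

Seleznova, Weitzner, Giryes, Kutyniok and Chou derived Neural Collapse (NC) from an exact block structure of the Neural Tangent Kernel (NTK). Measured kernels have this structure only approximately. We determine how far their theorem extends when the last-layer features kernel stays within relative error $\varepsilon$ of a block kernel throughout training. The answer depends on the number of classes $C$. The worst-case distance from NC is $\Theta(\varepsilon C)$ when $\varepsilon C$ is small, so the tolerance has order $1/C$. Beyond $\varepsilon\approx C^{-1/2}$, the worst-case distance is $\exp(\tilde\Theta(\varepsilon^2C))$. In particular, for every fixed $\varepsilon>0$ we construct tanh networks that start with collapsed, arbitrarily small features and zero invariant, and reach zero loss under gradient flow. Their final within-class variance exceeds the between-class variance by a factor exponential in $C$.

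## 1 Introduction

The training dynamics of Deep Neural Networks (DNNs) can rarely be solved. One way forward is to idealize a property observed in experiments and derive its consequences. This work measures the cost of one such idealization.

**Neural Collapse.** Late in training, the last-layer features of a classifier often concentrate at their class means. The means form a simplex equiangular tight frame (ETF), and the classifier aligns with them [1].

**NTK Alignment.** The empirical NTK [2] of a trained classifier tends to be larger within classes than across classes. Seleznova et al. [3] model this by a kernel with three values. They find an invariant of the resulting dynamics and derive NC when the invariant vanishes and the features are centered.

**Approximate Alignment.** The exactness of the block structure is named in [3] as its main limitation. Under a perturbed kernel the invariant drifts, and without weight decay nothing pulls it back. We therefore ask: *How close to a block structure must the kernel be for neural collapse to follow?*

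**Contribution.** We allow an arbitrary time-dependent relative error $\varepsilon$ in the kernel (Section 3). To our knowledge, only $\varepsilon=0$ was understood in this setting. Appendix A discusses related works.

- We show that at zero loss the squared norm of the invariant is a sum of squared NC errors. We then bound the length of the training path, which controls the drift of the invariant (Section 4).
- We construct networks, with all parameters trained, that end at distance at least $c\,\varepsilon Ce^{c\varepsilon^2C}$ from NC (Theorem 5.1). Thus no error level independent of $C$ suffices for collapse.
- We prove an upper bound that matches up to constants for $\varepsilon\lesssim1/C$, and up to a logarithm in the exponent for $\varepsilon\gtrsim C^{-1/2}$ (Theorem 5.2).

## 2 Preliminaries

There are $C\ge4$ classes with $m\ge2$ samples each. We put $N=mC$ and $r=C-1$. The features are $\mathbf H\in\mathbb R^{n\times N}$ with $n>C$, and the one-hot labels are $\mathbf Y\in\mathbb R^{C\times N}$. The loss is $\frac12\|\mathbf R\|^2$, where
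$$\mathbf R=\mathbf W\mathbf H+\mathbf b\mathbf 1^\top-\mathbf Y .$$
Unmarked norms are Euclidean or Frobenius norms. We call a matrix $\mathbf G$ *centered* if $\mathbf G\mathbf 1=0$.

### 2.1 Neural Collapse

As in [3], complete $\mathbf Q_1=\mathbf Y^\top/\sqrt m$ to an orthogonal matrix $[\mathbf Q_1,\mathbf Q_2]$ and put $\mathbf H_i=\mathbf H\mathbf Q_i/\sqrt m$. The columns of $\mathbf H_1$ are the class means. For centered features, NC consists of three properties:

- **(NC1) Variability collapse:** $\mathbf H_2=0$.
- **(NC2) Simplex ETF:** $\mathbf H_1^\top\mathbf H_1\propto I-\frac1C\mathbf 1\mathbf 1^\top$.
- **(NC3) Self-duality:** $\mathbf W^\top$ is a positive multiple of $\mathbf H_1$.

With equal biases, these imply the nearest-class-center rule (NC4). The ratio of within-class to between-class variance is $\operatorname{tr}\Sigma_W/\operatorname{tr}\Sigma_B=\|\mathbf H_2\|^2/\|\mathbf H_1\|^2$.

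### 2.2 Neural Tangent Kernel

Let $\mathcal J$ be the Jacobian of $\mathbf H$ with respect to the parameters. The last-layer features kernel $\Theta^h=\mathcal J\mathcal J^\top$ is an operator on $\mathbb R^{n\times N}$. Under gradient flow,
$$\dot{\mathbf H}=-\Theta^h_t[\mathbf W^\top\mathbf R],\qquad \dot{\mathbf W}=-\mathbf R\mathbf H^\top,\qquad \dot{\mathbf b}=-\mathbf R\mathbf 1. \tag{1}$$
A *run* is a solution of (1) on $[0,\infty)$, with $\Theta^h_t$ measurable in $t$.

## 3 Approximate Block Structure of the NTK

The block structure of [3] is $\Theta^h[\mathbf G]=\mathbf G\mathbf K$, where
$$\mathbf K=(\kappa_d-\kappa_c)I+(\kappa_c-\kappa_n)\mathbf Y^\top\mathbf Y+\kappa_n\mathbf 1\mathbf 1^\top,\qquad \kappa_d>\kappa_c>\kappa_n\ge0 .$$
On $\mathbf 1^\perp$, the eigenvalues of $\mathbf K$ are $\mu_{\rm single}=\kappa_d-\kappa_c$ and $\mu_{\rm class}=\mu_{\rm single}+m(\kappa_c-\kappa_n)$. We write
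$$\rho=\mu_{\rm class}/\mu_{\rm single}>1,\qquad s=(\mu_{\rm class}/m)^{1/4},\qquad J=2+\log(\rho C).$$
For centered features, the invariant of [3] is
$$\mathbf E=\frac1m\mathbf W^\top\mathbf W-\frac1{\mu_{\rm class}}\mathbf H_1\mathbf H_1^\top-\frac1{\mu_{\rm single}}\mathbf H_2\mathbf H_2^\top .$$

**Definition 3.1 (Approximate block structure).** The kernel $\Theta^h$ is *$\varepsilon$-block-structured* if, for every centered $\mathbf G$,
$$(1-\varepsilon)\langle \mathbf G,\mathbf G\mathbf K\rangle\le\langle \mathbf G,\Theta^h[\mathbf G]\rangle\le(1+\varepsilon)\langle \mathbf G,\mathbf G\mathbf K\rangle .$$

**Assumption 3.2.** Let $0\le\varepsilon\le\frac12$. A run is *admissible* if:

1. $\Theta^h_t$ is $\varepsilon$-block-structured for all $t$, with the same $\mathbf K$.
2. $\mathbf H$ is centered for all $t$, $\mathbf 1^\top\mathbf W(0)=0$, and $\mathbf b(0)=\frac1C\mathbf 1$.
3. $\mathbf E(0)=0$ and $s\|\mathbf W(0)\|_{\rm op}\le J^{-1/2}$.
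4. The loss tends to zero.

Centering and zero invariant are hypotheses of [3, Theorem 5.2]. The other conditions in item 2 say that the logits sum to one. At NC with zero invariant, $s\|\mathbf W\|_{\rm op}=1$, so item 3 asks for a mildly small initialization. All of these restrictions strengthen our lower bound.

Item 4 replaces the block structure that [3] also imposes on the full NTK $\Theta$, where it serves to make the residuals vanish. That hypothesis cannot be kept literally. Indeed,
$$\Theta(x,x)=\mathbf W\Theta^h(x,x)\mathbf W^\top+(\|h(x)\|^2+1)I .$$
Exact block structure of both kernels therefore forces $\mathbf W\mathbf W^\top\propto I_C$, whereas NC3 requires rank $C-1$.

## 4 Dynamics of DNNs with Approximate NTK Alignment

### 4.1 Normalized Dynamics

Let the columns of $\mathbf V\in\mathbb R^{C\times r}$ be an orthonormal basis of $\mathbf 1^\perp$. Define
$$W=s\mathbf V^\top\mathbf W,\qquad A=\mathbf H_1\mathbf V/s,\qquad B=\sqrt\rho\,\mathbf H_2/s,\qquad H=[A,B],$$
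$$L(W,H)=\frac12\|I_r-WA\|^2+\frac1{2\rho}\|WB\|^2,\qquad E=W^\top W-HH^\top .$$
From now on, time is multiplied by $ms^2$. The following reduction is proved in Appendix B.1.

**Theorem 4.1.** *Along an admissible run, the loss equals $mL$ and $\mathbf E=E/(ms^2)$. Moreover,*
$$\dot W=-\nabla_WL,\qquad \dot H=-\mathcal T_t\nabla_HL=:-\nabla_HL+\xi, \tag{2}$$
*where $\mathcal T_t$ is symmetric, and Definition 3.1 is equivalent to $\|\mathcal T_t-I\|_{\rm op}\le\varepsilon$. In particular,*
$$\|\xi\|\le\varepsilon\|\nabla_HL\|,\qquad \dot E=-\xi H^\top-H\xi^\top . \tag{3}$$

### 4.2 Invariant

At zero loss, $WA=I$ and $WB=0$. Hence $\|E\|^2=\|WW^\top\|^2+\|H^\top H\|^2-2r$ and $\|A-W^\top\|^2=\|A\|^2+\|W\|^2-2r$. Together these give
$$\|E\|^2=\underbrace{\|B^\top B\|^2+2\|A^\top B\|^2}_{\rm NC1}+\underbrace{\|A^\top A-I\|^2+\|WW^\top-I\|^2}_{\rm NC2}+\underbrace{2\|A-W^\top\|^2}_{\rm NC3}. \tag{4}$$
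At the limit of a run, we define the *defect* and the *mean defect* by
$$\mathcal D=\|E\|,\qquad \overline{\mathcal D}=\frac{\|A-W^\top\|^2+\|B\|^2}{r}.$$
By (4), a small $\mathcal D$ means that every class is close to NC. A small $\overline{\mathcal D}$ means that this holds on average over classes.

### 4.3 Path Length

By (3), the drift of $E$ is governed by $\ell(t)=\int_0^t\|\nabla L\|$. The next bound is proved in Appendix B.2.

**Theorem 4.2.** *There is an absolute constant $c_2$ such that the following holds with*
$$\Phi:=c_2\,\varepsilon C\exp(c_2\varepsilon^2CJ).$$
*If an admissible run satisfies $\max(1,\|W\|_{\rm op})\le\bar w$ on $[0,T]$, then $\varepsilon\,\ell(T)\le\bar w\,\Phi$. For $\varepsilon=0$, we have $\ell(T)\le c_2\bar wC$.*

The bound is independent of $n$ and $T$. It does not deteriorate as the initialization shrinks.

## 5 Approximate NTK Alignment Can Reverse Neural Collapse

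In this section, $\bar w=\sup_t\max(1,\|W(t)\|_{\rm op})$.

### 5.1 Lower Bound

Our examples are fully connected networks with the feature mean subtracted:
$$g(x)=U_3\tanh\bigl(U_2\tanh(U_1x)+v_2\bigr),\qquad h(x)=g(x)-\frac1N\sum_{i=1}^Ng(x_i). \tag{5}$$
The proof of our main result is in Appendix B.3.

**Theorem 5.1.** *There is an absolute constant $c_1>0$ with the following property. Fix $C,m,n$, $\rho>1$ and $0<\varepsilon\le\frac12$, and put*
$$\varphi:=c_1\,\varepsilon C\exp(c_1\varepsilon^2C).$$
*Let $\eta>0$, and let $\alpha_1,\alpha_2\ge0$ satisfy $\alpha_1+\alpha_2\le\varphi$. There are inputs, a network (5) and initial parameters for which gradient flow on all parameters is an admissible run with ratio $\rho$, and:*

1. *$B(0)=0$, $\|W(0)\|=\|H(0)\|\le\eta$, and $\bar w\le2$.*
2. *The limit is within $\eta$ of a zero-loss point where $A$ has singular values $1+\alpha_2,1,\dots,1$, where $W=A^+$, and where $B$ has rank at most one and norm $\alpha_1$.*
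3. *With the exact block kernel, the dynamics from the same $(\mathbf W,\mathbf H,\mathbf b)(0)$ converge to NC.*

### 5.2 Upper Bound

The converse is proved in Appendix B.4.

**Theorem 5.2.** *Every admissible run converges, and*
$$\mathcal D\le4\bar w^2(\Phi+\Phi^2),\qquad \overline{\mathcal D}\le2\bar w^2\Bigl(\frac{\Phi}{\sqrt r}+\frac{2\Phi^2}{r}\Bigr).$$
*Moreover, $\bar w\le2$ if $\Phi\le\frac1{20}$, and $\bar w^2\le12\sqrt{\rho C}\,(1+\Phi)$ in all cases.*

### 5.3 Two Thresholds

Let $\mathcal D^*$ be the supremum of $\mathcal D$ over admissible runs with given $C,m,n,\rho,\varepsilon$. Taking $\alpha_2=\varphi$ in Theorem 5.1 gives $\mathcal D^*\ge2\varphi+\varphi^2$. Comparing this with Theorem 5.2 yields the following.

**Corollary 5.3.** *For a small absolute constant $c>0$, and with absolute implied constants:*

1. *If $\varepsilon C\le c$ and $\log\rho\le C$, then $\mathcal D^*=\Theta(\varepsilon C)$. If $\varepsilon C\ge c$, then $\mathcal D^*=\Omega(1)$.*
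2. *If $\varepsilon^2CJ\le c$, then among runs with $\bar w\le2$ the worst defect is $\Theta(\varepsilon C+\varepsilon^2C^2)$, and $\overline{\mathcal D}=O(\varepsilon\sqrt C)$.*
3. *If $\varepsilon^2C\ge1/c$, then $\Omega(\varepsilon^2C)\le\log\mathcal D^*\le O(\varepsilon^2CJ)$.*

Four remarks help to interpret these results.

**(1) Scale-free measures fail too:** With $\alpha_1=\varphi$, NC2 and NC3 hold to any prescribed accuracy. Yet $\operatorname{tr}\Sigma_W/\operatorname{tr}\Sigma_B$ is arbitrarily close to $\varphi^2/(\rho r)$, and $\overline{\mathcal D}$ to $\varphi^2/r=\Omega(\varepsilon^2C)$. With $\alpha_2=\varphi$, the condition number of $A$ is arbitrarily close to $1+\varphi$. Stronger alignment, meaning larger $\rho$, divides the variance ratio by $\rho$ and leaves the condition number unchanged.

**(2) Origin of the exponent:** The kernel error can make the network learn the class directions one at a time. Learning a direction with a neuron of size $\sigma$ takes a path of length about $\sigma$. While $p$ directions are learned in turn, the error can therefore move other features by $\varepsilon p\sigma$. Enlarging $p$ fresh neurons *simultaneously* to size $2\sigma$ costs only $2\sqrt p\,\sigma$. So the size can double every $p\approx\varepsilon^{-2}$ classes.

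**(3) Alignment scores barely register the error:** Our networks satisfy $\|\mathcal T_t-I\|\le\varepsilon$ even in Frobenius norm. On centered matrices, the relative Frobenius distance of $\Theta^h_t$ from the block kernel is then at most $\varepsilon/\sqrt{nr}$ at all times.

**(4) What protects NC1:** Suppose $\Theta^h_t[\mathbf G]=\mathbf G\mathbf K_t$ for arbitrary bounded $\mathbf K_t$, aligned or not, and that items 2–4 of Assumption 3.2 hold. For $v\in\ker\mathbf W(0)$, the pair $(\mathbf Wv,\mathbf H^\top v)$ starts at zero and solves a homogeneous linear equation. So the features stay in a subspace of dimension at most $r$. In a zero-loss limit, $W$ is injective on this subspace, and hence $B=0$. Variability collapse in [3] thus comes from the kernel acting identically and separately on all neurons. Our example perturbs this property.

## 6 Conclusions

The link between block structure and NC survives a relative kernel error of order $1/C$, and this order is optimal. For a bounded classifier, collapse on average survives up to $C^{-1/2}$, within a logarithmic factor. Past that point, the same hypotheses permit exponential growth of within-class variability. An explanation of NC that is uniform in the number of classes therefore needs more than closeness to a block kernel. Candidates are a restoring force such as weight decay, or a restriction on how the kernel error changes over time.

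## 7 Limitations and Future Work

Two gaps remain. The exponents in Corollary 5.3(3) differ by the factor $J$. Between the two thresholds, our bounds match only for a bounded classifier, and in general we prove only a polynomial upper bound when $\varepsilon^2CJ\lesssim1$.

The constants are not optimized, so the results describe scaling in $C$ and give no numerical prediction for benchmarks. Theorem 5.1 uses designed inputs and initial weights, with no bound on the hidden widths. It limits what the kernel assumption can imply and says nothing about typical random initializations. The tolerance for random or time-independent kernel errors remains open.

## A Related works

**Approximate NC.** The decomposition of the features and the invariant come from [3], whose dynamics extend the unconstrained features model [4]. Tirer et al. [5] perturb the minimizers of a regularized version of that model. Kothapalli and Tirer [7] show that, on Gaussian data, the infinite-width NTK represents features no more collapsed than those at initialization.

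The closest positive result is due to Jacot et al. [6]. They deduce approximate NC1 from approximate interpolation, approximate balancedness and bounded weights, and they obtain balancedness from weight decay. Identity (4) is an exact zero-loss counterpart of their first step. We study how much balancedness is lost without weight decay.

**Conservation laws.** Balancedness and the reduction to scalar modes are classical [8, 9], and learning one rank at a time from small initialization is studied in [10]. Non-Euclidean optimizers are known to break balancedness [11]. Zhang and Peyré [12] control the accumulated conservation error of gradient descent under a spectral gap condition, which fails at zero invariant. We know of no earlier result showing that a near-identity preconditioner can create an imbalance exponential in the rank.

**Path length.** Bounding length through the smallest gradient on each level set goes back to Łojasiewicz and Kurdyka. For general polynomials in a given ball, the resulting bounds are exponential in the number of variables [13]. For quadratics, [14] gives a factor $\sqrt{\log\kappa}$ in the condition number $\kappa$, and our $J$ has a similar origin. Theorem 4.2 must also control the radius, which grows with the length.

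## B Proofs

### B.1 Proof of Theorem 4.1

Centering gives $\dot{\mathbf b}=-N(\mathbf b-\frac1C\mathbf 1)$ in the original time, so $\mathbf b=\frac1C\mathbf 1$ and $\mathbf R$ is centered. Then $\mathbf 1^\top\dot{\mathbf W}=-\mathbf 1^\top\mathbf W\mathbf H\mathbf H^\top$, so $\mathbf 1^\top\mathbf W=0$ for all $t$. Consequently,
$$\mathbf W=\mathbf VW/s,\qquad \mathbf H=sH\mathbf U,\qquad \mathbf U:=\sqrt m\,[\mathbf Q_1\mathbf V,\ \rho^{-1/2}\mathbf Q_2]^\top .$$
Substitution gives the formulas for the loss and for $\mathbf E$.

The map $\mathbf G\mapsto\mathbf G\mathbf U^\top$ is a bijection from centered matrices to $\mathbb R^{n\times(N-1)}$. Define $\mathcal T$ by
$$\langle\mathbf G\mathbf U^\top,\mathcal T[\mathbf G'\mathbf U^\top]\rangle=s^{-4}\langle\mathbf G,\Theta^h[\mathbf G']\rangle .$$
Since $\mathbf U^\top\mathbf U=s^{-4}\mathbf K$ on $\mathbf 1^\perp$, Definition 3.1 is equivalent to $\|\mathcal T-I\|_{\rm op}\le\varepsilon$.

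The chain rule gives $m\nabla_HL=s\mathbf W^\top\mathbf R\mathbf U^\top$. Hence (1) reads $\dot H=-ms^2\mathcal T\nabla_HL$ and $\dot W=-ms^2\nabla_WL$, which is (2) after the change of time. Finally, $W^\top\nabla_WL=\nabla_HL\,H^\top$ gives (3). ∎

### B.2 Proof of Theorem 4.2

Put $Q=I-WA$ and $S=\rho^{-1/2}WB$. The partial gradients of $L$ are
$$\nabla_A=-W^\top Q,\qquad \nabla_B=\rho^{-1/2}W^\top S,\qquad \nabla_W=-QA^\top+\rho^{-1/2}SB^\top .$$
Write $u=2L=\|Q\|^2+\|S\|^2$, $g=\|\nabla L\|$ and $d=\operatorname{dist}(u,\mathbb Z)$.

**Lemma B.1.** *If $\max(1,\|W\|_{\rm op})\le\bar w$, then*
$$d\le18\bar w^2g^2+4\|S\|^2\qquad\text{and}\qquad\|S\|\le\sqrt\rho\,\|H\|\,g .$$

*Proof.* Let $P=QQ^\top+SS^\top$ and $Z=\nabla_WW^\top$. Then $\operatorname{tr}P=u$, $Z=P-Q$ and $\|Z\|\le\bar wg$.

Let $x$ be a unit eigenvector of $P$ with eigenvalue $p$. From $Q^\top x=px-Z^\top x$ and $p=\|Q^\top x\|^2+\|S^\top x\|^2$, we obtain
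$$p(1-p)=-2p\,x^\top Zx+\|Z^\top x\|^2+\|S^\top x\|^2 .$$
If $p\le\frac12$, then $2p|x^\top Zx|\le p/4+2\|Z^\top x\|^2$, and so
$$p\le12\|Z^\top x\|^2+4\|S^\top x\|^2 .$$
If $p>\frac12$, then
$$|1-p|\le2|x^\top Zx|+2\|Z^\top x\|^2+2\|S^\top x\|^2 .$$

We have $x^\top Zx=\langle\nabla_W^\top x,W^\top x\rangle$ and $pW^\top x=(W^\top Z-\nabla_A)x$. By Cauchy–Schwarz, the sum of $2|x^\top Zx|$ over orthonormal eigenvectors with $p>\frac12$ is at most
$$4\|\nabla_W\|\bigl(\bar w^2\|\nabla_W\|+\|\nabla_A\|\bigr)\le6\bar w^2g^2 .$$
Summing $\operatorname{dist}(p,\{0,1\})$ over an eigenbasis proves the first claim. The second follows from
$$S=(WA)^\top S+Q^\top S=\sqrt\rho\,A^\top\nabla_B-\rho^{-1/2}\nabla_A^\top B .\qquad∎$$

**A priori estimates.** Since $E(0)=0$, we have $\|H(0)\|_{\rm op}=\|W(0)\|_{\rm op}\le J^{-1/2}$. Hence $u(0)\le4r$ and $\|B(0)\|^2\le\|W(0)\|^2\le r/J$. By (3), $-\dot u\ge2(1-\varepsilon)g^2\ge g^2$.

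Let $\beta(t)=\|B(0)\|+\varepsilon\ell(t)$. From $\frac12\frac{d}{dt}\|B\|^2\le-\|S\|^2+\varepsilon g\|B\|$ we get
$$\|B(t)\|\le\beta(t),\qquad\int_0^t\|S\|^2\le\tfrac12\beta(t)^2. \tag{6}$$
The trace of (3) gives $\|H(t)\|^2\le r\bar w^2+2\varepsilon\ell(t)\sup_{[0,t]}\|H\|$. Therefore
$$\|H(t)\|\le\sqrt r\,\bar w+2\beta(t). \tag{7}$$

**A measure on time.** Times with $g=0$ contribute no length, and only finitely many times have $g>0$ and $d=0$. On the remaining times, put
$$\mathrm d\nu=\frac{g^2\,\mathrm dt}{\sqrt{d\max(d,\delta)}},\qquad \delta=\frac1{2\rho r}.$$
Use $g^2\,\mathrm dt\le-\mathrm du$ and integrate over $u\in[0,4r]$. This gives
$$\nu([0,T])\le8rJ,\qquad \nu(\{d\le\delta\})\le16r,\qquad \int\frac{g^2}{\sqrt d}\,\mathrm dt\le8\sqrt2\,r .$$

**Length in one window.** Suppose $\nu([t_1,t_2])\le\nu_0$. Split $[t_1,t_2]$ into three sets.

(i) Where $\|S\|\le\bar wg$, Lemma B.1 gives $d\le22\bar w^2g^2$. So $g\le\sqrt{22}\,\bar w\,g^2/\sqrt d$, and this set contributes at most $54r\bar w$ to $\ell$. At all other times, $d\le22\|S\|^2$.

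(ii) Where $\|S\|>\bar wg$ and $d\le\delta$, we have $d\le22\rho\|H\|^2g^2$. So $g\,\mathrm dt\le\sqrt{11/r}\,\|H\|\,\mathrm d\nu$. This set has $\nu$-measure at most $\min(16r,\nu_0)\le4\sqrt{r\nu_0}$. By (7), it contributes at most $54r\bar w+8\sqrt{11\nu_0}\,\beta(t_2)$.

(iii) Where $\|S\|>\bar wg$ and $d>\delta$, Cauchy–Schwarz and (6) bound the contribution by $(\nu_0\int d\,\mathrm dt)^{1/2}\le\sqrt{11\nu_0}\,\beta(t_2)$.

Adding the three contributions,
$$\ell(t_2)-\ell(t_1)\le108\,r\bar w+30\sqrt{\nu_0}\,\bigl(\|B(0)\|+\varepsilon\ell(t_2)\bigr).$$

**Iteration.** Split $[0,T]$ into $M=\max(1,\lceil28800\,\varepsilon^2rJ\rceil)$ intervals of $\nu$-measure at most $\nu_0=8rJ/M$. Then $30\varepsilon\sqrt{\nu_0}\le\frac12$ and $30\sqrt{\nu_0}\|B(0)\|\le85r$. The values of $\ell$ at consecutive endpoints satisfy $\ell_j\le2\ell_{j-1}+386r\bar w$. Thus $\ell(T)\le386\,r\bar w\,2^M$, which proves the theorem. ∎

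### B.3 Proof of Theorem 5.1

We first choose a smooth, compactly supported control $\xi$ in (2) with $\|\xi\|\le\varepsilon_0\|\nabla_HL\|$, where $\varepsilon_0=\varepsilon/2$. We then realize the controlled trajectory by a network.

#### Step 1: Scalar modes

Choose orthonormal vectors $u_0,\dots,u_r\in\mathbb R^n$ and $z_0,\dots,z_r\in\mathbb R^{N-C}$. Consider states
$$W=\sum_{k=1}^rw_ke_ku_k^\top,\qquad A=\sum_{k=1}^ra_ku_ke_k^\top,\qquad B=\sum_{k=0}^rb_ku_kz_k^\top,$$
with $w_0=a_0=0$. For controls of the same form, (2) decouples into modes:
$$\dot w=a(1-wa)-wb^2/\rho,\qquad(\dot a,\dot b)=\bigl(w(1-wa),\,-w^2b/\rho\bigr)+\xi_k .$$
Here $\|\xi\|^2=\sum_k\|\xi_k\|^2$.

The *level* of a mode is $\sigma=\sqrt{a^2+b^2-w^2}$. The radicand will always be nonnegative, and it is constant when the mode is *free*, meaning $\xi_k=0$. A mode is *dormant* if $w=a=0$ and $b=\sigma$. It is *awake* if $w,a>0$ and $b\ge0$.

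**Lemma B.2.**

*(a) The level of a dormant or awake mode can be steered along any smooth path $\sigma(t)\ge0$, without changing its type, by a smooth control of norm at most $|\dot\sigma|$.*

*(b) If an awake mode has $wa<1$ and its level is steered without increasing, then $wa<1$ persists and $b/a$ does not increase.*

*(c) A free awake mode converges to $(w,a,b)=(1/a_*,a_*,0)$, where $a_*^2-a_*^{-2}=\sigma^2$. In particular, $a_*\ge\max(1,\sigma)$.*

*(d) An arbitrarily small smooth control, supported inside a unit time interval, turns a dormant mode into an awake mode of the same level with $w,a\le\frac1{10}$ and $b\le\sigma$.*

*Proof.* (a) For a dormant mode, take $\xi_k=(0,\dot\sigma)$. For an awake mode, take
$$\xi_k=\gamma\cdot(a,b),\qquad\gamma=\frac{\frac d{dt}\sigma^2}{2(a^2+b^2)}. \tag{8}$$
This produces the prescribed level, and its norm is $\sigma|\dot\sigma|/\sqrt{\sigma^2+w^2}\le|\dot\sigma|$.

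On bounded time intervals the state is bounded, because $\frac d{dt}w^2\le\frac12$ and $a^2+b^2=\sigma^2+w^2$. The inequality $\dot w\ge-w(a^2+b^2/\rho)$ keeps $w$ away from zero, so $\gamma$ is bounded. Then $\dot a\ge(\gamma-w^2)a$ and $\dot b=(\gamma-w^2/\rho)b$ preserve the signs of $a$ and $b$.

(b) Here $\gamma\le0$. The claims follow from
$$\tfrac d{dt}(1-wa)=-(a^2+w^2)(1-wa)+(b^2/\rho-\gamma)wa,$$
$$\tfrac d{dt}(b/a)=-(b/a)\bigl(w^2/\rho+w(1-wa)/a\bigr).$$

(c) Both $b$ and the loss of the mode are nonincreasing. Hence $wa$ and $a^2-w^2=\sigma^2-b^2$ are bounded, and so is the trajectory. The only nonnegative critical points of level $\sigma$ are $(0,0,\sigma)$ and the stated point, so the gradient flow converges to one of them. Since $a>0$, and $\dot a>0$ whenever $wa<1$, the first is excluded.

(d) In the first half of the interval, apply to $a$ a nonnegative smooth bump of height $\eta'$. This makes $w$ and $a$ positive and $O(\eta')$, and it raises $\sigma^2$ by $O(\eta'^2)$. In the second half, restore the level by (a), using a control of size $O(\eta')$. Neither step increases $b$, and Grönwall's inequality keeps $w,a=O(\eta')$. Take $\eta'$ small. ∎

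#### Step 2: Stages

Start with $w_1=a_1>0$ as small as desired and all other coordinates zero. Mode 1 stays free forever. Thus $w_1=a_1<1$ and
$$\|\nabla_HL\|\ge\dot a_1>0\quad\text{for all }t. \tag{9}$$

Treat the modes $k=2,\dots,r$ in order. First wake mode $k$ by Lemma B.2(d), which is affordable by (9). Then leave it free until $a_k=\frac34\max(1,\sigma_k)$. We call this period *stage $k$*. By parts (b) and (c), it has finite length and $\|\nabla_HL\|\ge\dot a_k>0$ throughout.

During the stage, $a_k$ increases by more than $\frac12\max(1,\sigma_k)$. So there is a smooth step function $\chi(a_k)$ from $0$ to $1$, constant near both ends, with $0\le\chi'\le2/\max(1,\sigma_k)$. We move other modes in proportion to $\chi(a_k)$.

There are two *outputs*, which we only increase. The first is the level $\alpha_1$ of the dormant mode 0. It costs a control of norm $\dot\alpha_1$.

The second is $\alpha_2$, defined by $\sigma_2^2=(1+\alpha_2)^2-(1+\alpha_2)^{-2}$ and steered by (8) after stage 2. Here $b_2=0$ and $w_2\le a_2$. Hence $\dot a_2>0$ whenever $a_2=\frac34$, and $a_2\ge\max(\frac34,\sigma_2)$ persists. It follows that $(1+\alpha_2)^2\le1+\sigma_2^2\le\frac{25}9a_2^2$. The control therefore has norm
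$$\frac{(1+\alpha_2)+(1+\alpha_2)^{-3}}{a_2}\,\dot\alpha_2\le4\dot\alpha_2 .$$

Consequently, in a stage $k\ge3$ we may change the levels of the other modes in $\{3,\dots,r\}$ by a vector $\Delta\sigma$, and raise the outputs by $\Delta\alpha_1,\Delta\alpha_2$, whenever
$$\|\Delta\sigma\|+4(\Delta\alpha_1+\Delta\alpha_2)\le\tfrac14\varepsilon_0(1+\sigma_k). \tag{10}$$
Indeed, the control then has norm at most $\frac14\varepsilon_0(1+\sigma_k)\chi'\dot a_k\le\varepsilon_0\|\nabla_HL\|$.

#### Step 3: Doubling and halving

Let $p=\lceil1024/\varepsilon_0^2\rceil$ and $q=\lfloor(C-3)/(2p)\rfloor$. If $q=0$, spend all of (10) on the outputs. Their sum can reach $\varepsilon_0(C-3)/16$.

If $q\ge1$, divide the first $2qp$ of the modes $3,\dots,r$ into consecutive groups $j=1,\dots,2q$ of size $p$. Put
$$\lambda_j=2^{\min(j-1,\,2q-j)}-1,\qquad\lambda_0=\lambda_{2q+1}=0 .$$
In each stage of group $j$, raise every level in the dormant group $j+1$ by $\lambda_{j+1}/p$. At the same time, lower every level in the awake group $j-1$ by $\lambda_{j-1}/p$.

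Thus group $j$ has level $\lambda_j$ during its own stages. Since $\lambda_1=\lambda_{2q}=0$, every group starts and ends at level zero. Modes outside the groups keep level zero, apart from the two outputs.

Because $\lambda_{j\pm1}\le2(1+\lambda_j)$,
$$\|\Delta\sigma\|\le\frac{\lambda_{j+1}+\lambda_{j-1}}{\sqrt p}\le\tfrac18\varepsilon_0(1+\lambda_j).$$
Half of (10) remains for the outputs. Group $q$ alone can raise their sum by $\varepsilon_0p2^q/64$.

In both cases $C\le4(C-3)<8p(q+1)$. So any sum of outputs up to
$$\frac{\varepsilon_0C}{512}\cdot\frac{2^q}{q+1}\ \ge\ \frac{\varepsilon_0C}{1024}\,e^{(q+1)/4}\ \ge\ \frac{\varepsilon_0C}{1024}\,e^{\varepsilon_0^2C/32800}$$
is attainable. This exceeds $\varphi$ for a small absolute $c_1$.

After stage $r$, the control is zero and modes $1,\dots,r$ are awake. By Lemma B.2(c), the trajectory converges to a point as in item 2 of the theorem.

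We also check that $\|W\|_{\rm op}^2\le\frac53$ throughout.

- Modes 1 and 2 have $b=0$ and $w\le a$. So $\dot w\le0$ when $w\ge1$, and hence $w\le1$.
- A mode $k\ge3$ has $w\le\frac1{10}$ before its stage and $wa<1$ from then on. During its stage, $b\le\sigma$, so $w\le a$. Afterwards $b\le\frac43a$ by Lemma B.2(b), so $w\le\frac53a$. In both cases $w^2\le\frac53wa<\frac53$.

#### Step 4: A parametrization with the required kernel

Let $G=\nabla_HL$, which is nonzero by (9). Define
$$\mathcal T_t=I-\frac{\xi\otimes G+G\otimes\xi}{\|G\|^2}+\frac{\langle\xi,G\rangle}{\|G\|^4}\,G\otimes G .$$
This operator is smooth in $t$ and symmetric, and $\mathcal T_tG=G-\xi$. In Frobenius norm,
$$\|\mathcal T_t-I\|\le\sqrt2\,\|\xi\|/\|G\|\le\varepsilon/\sqrt2 .$$
It equals $I$ near $t=0$ and for all large $t$.

Let $F=[u_1e_1^\top,0]$ and $\mathcal M_t=(\mathcal T_t-\frac14F\otimes F)^{1/2}$. The operator under the root is positive definite. Starting from zero, define $\theta(t)$ and $\tau(t)$ by
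$$\dot\theta=-\mathcal M_tG,\qquad\dot\tau=-\tfrac12\langle F,G\rangle=\tfrac12\dot a_1>0 .$$
Then $t$ is a smooth function of $\tau$, and we set
$$\Psi_0(\theta,\tau)=H(t)+\mathcal M_t\bigl(\theta-\theta(t)\bigr),\qquad t=t(\tau).$$
Along the curve $\zeta(t)=(\theta(t),\tau(t))$,
$$\partial_\theta\Psi_0=\mathcal M_t,\qquad\partial_\tau\Psi_0=(\dot H-\mathcal M_t\dot\theta)/\dot\tau=\tfrac12F .$$
Hence $D\Psi_0D\Psi_0^\top=\mathcal T_t$ on the curve, and $(W(t),\zeta(t))$ is a gradient flow trajectory of $L(W,\Psi_0(\zeta))$.

Near both ends of the range of $\tau$, the operator $\mathcal M_t$ is constant and $\Psi_0$ is affine. So $\Psi_0$ extends smoothly to all $\zeta$. For large $t$ we have $\dot\zeta=D\Psi_0^\top\dot H$ with $D\Psi_0$ constant, so $\zeta(t)$ converges.

#### Step 5: The network

We use the following theorem [15, Theorem 4.1]. For a smooth non-polynomial activation, one-hidden-layer networks approximate any $C^1$ function together with its first derivatives, uniformly on compact sets.

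These networks form a linear space, so the values at finitely many points can also be matched exactly. To do so, correct the error with a fixed right inverse of the evaluation map. We will make most weights nearly stationary by rescaling, in the spirit of [16].

*Architecture.* Take the inputs $x_i=(s,e_i)\in\mathbb R^{1+N}$, and let the first layer have $\dim\zeta+1$ units. Write the first column of $U_1$ as $(\zeta,y)/s$, with initial value $(\zeta(0),0)/s$. Initialize the column multiplying $e_i$ at $(0,i)$. While those columns keep their initial values, sample $i$ has preactivation $(\zeta,y+i)$.

Let $\chi_0$ be a smooth bump that equals $1$ on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$. Write $U_3=s\hat U_3$. Since $\tanh$ is a diffeomorphism onto its image, we can choose $\hat U_3,U_2,v_2$ so that $g/s$, as a function of the preactivation $(\zeta,y')$, approximates
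$$\sum_i\chi_0(y'-i)\,\Psi_0(\zeta)\mathbf Ue_i$$
in $C^1$ on any given compact set.

Let $\omega$ collect $\hat U_3,U_2,v_2$ and the last $N$ columns of $U_1$. The normalized features are $H=\Psi(\zeta,y;\omega)$ for a smooth map $\Psi$ that does not depend on $s$. For $|y|\le\frac14$, the map $\Psi(\cdot\,;\omega(0))$ is as close to $\Psi_0$ in $C^1$ as we wish on compact sets.

*Initial point.* Modify the initial point of Step 2 by setting $w_k=a_k=\delta'>0$ for $k\ge2$, where $\delta'$ tends to zero with the approximation error. Match this $H(0)$ exactly, and put $\mathbf W(0)=\mathbf VW(0)/s$ and $\mathbf b(0)=\frac1C\mathbf 1$. Items 2 and 3 of Assumption 3.2 now hold. Lemma B.2(c) gives item 3 of the theorem.

*Time scales.* In normalized time, $X=(W,\zeta,y)$ follows the negative gradient of $L$ at rate $1$. The coordinates of $\omega$ follow it at rate $s^{-2}$ or $s^{-4}$. Thus, for $s\ge1$ and $v=\sqrt{-\dot L}$,
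$$\|\dot X\|\le v,\qquad\|\dot\omega\|\le v/s,\qquad\mathcal T=D_{(\zeta,y)}\Psi\,D_{(\zeta,y)}\Psi^\top+O(s^{-2}),$$
where the last estimate is uniform on compact sets. Multiplying all three block values by a large constant makes $s$ large and preserves $\rho$ and $\mathbf U$.

*Comparison for all time.* Let $X_0(t)\to X_*$ be the trajectory of Step 4, with $y=0$. Choose $\eta'<\frac14$ small enough for two properties:

- $\|D\Psi_0D\Psi_0^\top-I\|\le0.8\varepsilon$ on the $\eta'$-neighborhood $\mathcal N$ of this trajectory.
- $\sigma_{\min}(W)^2\ge c\rho$ on the $\eta'$-ball around $X_*$, for some $c>0$.

In that ball, $\|\nabla_HL\|^2\ge2cL$, so $\mathcal T\succeq\frac12I$ implies $-\dot L\ge cL$. As long as these conditions hold after a time $T$,
$$\int_T^tv\le\int_T^t\frac{-\dot L}{\sqrt{cL}}\le2\sqrt{L(T)/c}. \tag{11}$$
Fix $T$ so that the reference trajectory satisfies $\|X_0-X_*\|<\eta'/4$ and $2\sqrt{L/c}<\eta'/4$ from time $T$ on.

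Now take the approximation error small, and then $s$ large. By Grönwall's inequality, the network's trajectory is arbitrarily close to $X_0$ on $[0,T]$. It satisfies both strict inequalities at $T$, and $\omega$ has moved by $O(1/s)$.

After $T$, as long as $X$ stays in the ball and $\|\mathcal T-I\|\le\varepsilon$, inequality (11) applies. So $X$ moves by less than $\eta'/4$, and $\omega$ moves by $O(1/s)$. Hence $X$ stays within $\eta'/2$ of $X_*$. For $X\in\mathcal N$ and $\omega=\omega(0)+O(1/s)$, we have $\|\mathcal T-I\|\le0.9\varepsilon$. Neither condition can therefore fail first.

It follows that the kernel bound holds for all time, the loss tends to zero, and the run is admissible. Taking $\eta'$ and the approximation error small gives items 1 and 2 of the theorem. ∎

### B.4 Proof of Theorem 5.2

Fix $T$, and for now let $\bar w=\sup_{[0,T]}\max(1,\|W\|_{\rm op})$ and $\ell=\ell(T)$.

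**The invariant.** Put $e=\sup_{[0,T]}\|E\|$. Since $\|H\|_{\rm op}^2\le\bar w^2+e$, equation (3) gives
$$e\le2\varepsilon\ell(\bar w+\sqrt e)\le2\varepsilon\ell\bar w+2\varepsilon^2\ell^2+e/2 .$$
By Theorem 4.2,
$$e\le4\bar w^2(\Phi+\Phi^2). \tag{12}$$

**The classifier when $\Phi\le\frac1{20}$.** Suppose that $T$ is the first time at which $\|W\|_{\rm op}=2$. Then $\varepsilon\ell\le0.1$ and $e\le0.84$. The linear equation $\dot B=-\rho^{-1}W^\top WB$ is non-expanding, so $\|B\|_{\rm op}\le\|B(0)\|_{\rm op}+\varepsilon\ell\le1.1$.

At time $T$, choose unit vectors $x,v$ with $W^\top x=2v$ and $Wv=2x$. Then
$$\|A^\top v\|^2=4-v^\top Ev-\|B^\top v\|^2>1,$$
so $\|(WA)^\top x\|>2$. With $x$ held fixed,
$$\tfrac12\tfrac d{dt}\|W^\top x\|^2=x^\top WAx-\|(WA)^\top x\|^2-\|S^\top x\|^2<0 .$$
Thus $\|W\|_{\rm op}>2$ just before $T$, a contradiction.

**The classifier in general.** We have $\|WH\|_{\rm op}\le1+\sqrt{\rho u}\le\Gamma:=3\sqrt{\rho C}$. Let $\lambda=\max(0,\lambda_{\max}(E))$. The identity
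$$(WW^\top)^2=WEW^\top+WH(WH)^\top$$
gives $\|W\|_{\rm op}^2\le\lambda+\Gamma$.

If $\lambda>0$ and $Ev=\lambda v$ with $\|v\|=1$, then $(\lambda I+H^\top H)H^\top v=(WH)^\top Wv$. Hence $\lambda\|H^\top v\|\le\Gamma\bar w$. The function $\lambda$ is locally Lipschitz, and at almost every time with $\lambda>0$,
$$\dot\lambda=v^\top\dot Ev\le2\varepsilon g\|H^\top v\| .$$
Therefore $\lambda^2\le4\Gamma\bar w\,\varepsilon\ell\le4\Gamma\bar w^2\Phi$. This gives $\bar w^2\le2\bar w\sqrt{\Gamma\Phi}+\Gamma$, and so
$$\bar w^2\le4\Gamma\Phi+2\Gamma\le12\sqrt{\rho C}\,(1+\Phi).$$

**The limit.** These bounds do not depend on $T$. By Theorem 4.2, $\ell(\infty)$ is finite, so the run converges. Inequality (12) then bounds $\mathcal D$.

For $\overline{\mathcal D}$, we use the Powers–Størmer inequality [17]: $\|X^{1/2}-Y^{1/2}\|^2\le\|X-Y\|_*$ for positive semidefinite $X,Y$, where $\|\cdot\|_*$ is the nuclear norm. Apply it at the limit with $X=W^\top W$ and $Y=HH^\top$. Since $\operatorname{tr}X^{1/2}Y^{1/2}\le\|WH\|_*=r$,
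$$r\overline{\mathcal D}=\|W\|^2+\|H\|^2-2r\le\|E\|_*\le2\varepsilon\ell(\infty)\sup_t\|H\| .$$
The trace of (3) gives $\sup_t\|H\|\le\sqrt r\,\bar w+2\varepsilon\ell(\infty)$. Together with $\varepsilon\ell(\infty)\le\bar w\Phi$, this proves the stated bound. ∎
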